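# Is Structure Imbalance About the Training Nodes? Understanding Transductive GNNs Through a Placebo Training Set

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph Neural Networks (GNNs) tend to be less accurate on test nodes far from the training set, and this *structure imbalance* has been attributed to weak interplay with the training nodes. We ask whether the same curve appears when distance is measured to a *placebo*, a second random node set that the model never saw. Consider a learner of PAC-Bayes complexity $\mathcal K$ on an $N$-node graph with label rate $p$, and let $m=pN$. If distances are compared up to one hop, then at a fixed label rate the two curves differ by at most $(2+o(1))\sqrt{\mathcal K/m}$, on every graph and at every radius. We also determine the worst-case difference at each radius and each tolerance, up to a logarithmic factor in one term. With no tolerance, the entire curves agree once $p$ is well above $2^{-y}/y$, where $y=\sqrt{2\log_2(N/(d_{\max}\mathcal K))}$. This threshold is optimal up to a constant factor when $d_{\max}\ge 3/p$.

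## 1 INTRODUCTION

In transductive node classification, a GNN sees the whole graph and the labels of a few nodes. Its accuracy has repeatedly been observed to fall with the distance to those nodes (Ma et al., 2021; Han et al., 2023). Sun et al. (2024) group the test nodes by this distance and average over random splits. They explain the resulting curve through a PAC-Bayes bound involving the *interplay* between training and test nodes.

However, distance to a random set also measures a node's position in the graph. Peripheral nodes are far from most random sets, and they may be hard to classify wherever the labels fall. This suggests a control experiment:

*Keep the trained model, draw a second "training set" that is never used, and regroup the nodes by their distance to it. How much can the curve change?*

Ordinary generalization bounds do not answer this question. The groups depend on the sample, and one training node can move many test nodes between groups. On the complete bipartite graph $K_{1/p,N}$, a single bit about the training set determines the group of almost every test node. Our contributions are as follows.

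1. **Placebo bounds on every graph (Theorem 1).** A tolerance of one hop removes the graph from the leading term. The key step shows that if a training node affects many test nodes, then each of them has many nodes just beyond the radius considered.
2. **Lower bounds (Theorem 2).** They match at every radius and tolerance, apart from one logarithmic factor.
3. **A label-rate threshold for the entire curve (Theorem 3).**
4. **A GCN bound for distant test nodes (Corollary 1).** It contains no interplay, degree or homophily term.

**Table 1: Comparison of bounds for transductive node classification.**

| Work | Test nodes covered | Dependence on the graph |
|---|---|---|
| Ma et al. (2021) | fixed subgroup | additive feature-distance term |
| Sun et al. (2024) | fixed test set | additive interplay term |
| Tang & Liu (2023) | whole test set | through the information term |
| Read-$k$ method (Gavinsky et al., 2015), applied to our question | beyond radius $r$ | $\sqrt{d_{\max}^{\,r}\mathcal K/N}$ |
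| **Ours**, no tolerance | beyond radius $r$ | $\sqrt{d_{\max}p^{-\lceil\log_2r\rceil}\mathcal K/N}$ |
| **Ours**, one hop of tolerance | beyond radius $r$ | none; leading term $2\sqrt{\mathcal K/m}$ |

Related works are discussed in Appendix A, and the proofs are in Appendix B.

## 2 PAC-BAYES BOUNDS FOR THE PLACEBO GAP

### 2.1 PRELIMINARIES

**Setting.** Fix an undirected, unweighted graph on a set $V$ of $N$ nodes, together with its features and labels. Write $d(u,v)$ for the hop distance, $B(v,r)$ for the closed ball, and $d_{\max}\ge1$ for the maximum degree. The training set $S$ contains each node independently with probability $p\in(0,1/2]$. Put $q=1-p$ and $m=pN$.

A learner maps $S$ to a posterior $Q_S$ and draws a classifier $f\sim Q_S$, which has loss $\ell_v=\ell_v(f)\in[0,1]$ at node $v$. For a prior $P$ that does not depend on $S$, the learner's complexity is
$$\mathcal K=\mathbb E\,\mathcal D_{KL}(Q_S\|P).$$
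The architecture is arbitrary. If training labels are used at inference time, they count as part of $f$.

**Definition 1 (Placebo gap).** Let $S'$ be a copy of $S$ that is independent of $(S,f)$. Put $D_v=d(v,S)$ and $D_v'=d(v,S')$, and let
$$T_r=\frac1N\sum_v\mathbb E[\ell_v\mathbf 1(D_v>r)],\qquad T'_r=\frac1N\sum_v\mathbb E[\ell_v\mathbf 1(D'_v>r)].$$
The gap at radius $r\ge1$ with a tolerance of $s\ge0$ hops is
$$\Delta_{r,s}=\max\{T_{r+s}-T'_r,\ T'_{r+s}-T_r\}.$$
The total gap is
$$\Gamma=\sum_{r\in\{1,2,\dots,\infty\}}\Big|\frac1N\sum_v\mathbb E\big[\ell_v\big(\mathbf 1(D_v=r)-\mathbf 1(D'_v=r)\big)\big]\Big|.$$

Corresponding real and placebo groups have the same expected size. Thus $\Gamma$ is the size-weighted absolute difference between the two error-versus-distance charts, pooled over splits.

Throughout, we write
$$J=\lceil\log_2(1+r/s)\rceil\ \text{ if } s\ge1,\qquad J=\lceil\log_2r\rceil\ \text{ if } s=0.$$

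### 2.2 MAIN RESULTS

**Theorem 1 (PAC-Bayes bounds for the placebo gap).** *For every graph and every learner, with $\kappa=\mathcal K/(Np^J)$:*

*(a) If $s\ge r$, then $\Delta_{r,s}\le2\sqrt{\mathcal K/m}$.*

*(b) If $1\le s<r$, then $\Delta_{r,s}\le2\sqrt{\mathcal K/m}+10\,\kappa\ln^J(e+1/\kappa)$.*

*(c) If $s=0$, then $\Delta_{r,0}\le2\sqrt{J!\,(d_{\max}+1)\,\kappa}$.*

*(d) For fixed $p$, as $\mathcal K/N\to0$, we have $\sup_r\Delta_{r,1}\le(2+o(1))\sqrt{\mathcal K/m}$ uniformly over graphs and learners.*

Comparing (b) with (c) shows the two effects of one hop of tolerance: the degree disappears, and $\kappa$ enters almost linearly instead of under a square root.

**Theorem 2 (Lower bounds for the placebo gap).** *For every $r\ge1$ there are $c,p_0>0$ with the following property. Let $s\ge0$ and $p\le p_0$, and if $s=0$, prescribe any integer $d_{\max}\ge3/p$. For all sufficiently large $N$ and every $K>0$, there are an $N$-node graph and a learner of one-layer GCNs with $\mathcal K\le K$ such that*
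$$\Delta_{r,s}\ge c\min\Big\{1,\ \sqrt{\frac Km}+\frac K{Np^J}\Big\}\quad(s\ge1),\qquad\Delta_{r,0}\ge c\min\Big\{1,\ \sqrt{\frac{d_{\max}K}{Np^J}}\Big\}.$$

We next compare the two charts at all radii at once, with no tolerance.

**Theorem 3 (Label-rate threshold).** *Let $K>0$, suppose that $n=N/(d_{\max}K)>1$, and put*
$$y=\sqrt{2\log_2n},\qquad p^*=2^{-y}/y.$$

*(a) Every graph and every learner with $\mathcal K\le K$ satisfy $\Gamma\le4e^{-p/(128p^*)}+7\cdot2^{-y/2}$.*

*(b) Let $N,d_{\max},K$ be positive integers with $n\ge256$, and let $3/d_{\max}\le p\le p^*/3$. Then some graph with these parameters and some learner of one-layer GCNs with $\mathcal K\le K$ have $\Gamma\ge1/220$.*

For example, at any fixed label rate the two charts agree asymptotically whenever $d_{\max}\mathcal K=o(N)$.

The placebo curve can be estimated from the training set, so we also obtain a generalization bound. Consider an $L$-layer GCN $\mathbf H_l=\mathrm{ReLU}(\tilde{\mathbf A}\mathbf H_{l-1}\mathbf W_l)$ with row-stochastic $\tilde{\mathbf A}$ and a linear last layer. Assume that all dimensions are at most $h$, all node features have norm at most $B_x$, and the learned weights satisfy $\|\mathbf W_l\|_2\le B_w$. Let $\mathcal M_v$ be the classification margin at $v$.

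**Corollary 1 (PAC-Bayes bound for distant test nodes).** *For every graph, every training algorithm, every $r\ge1$ and every $0<\gamma\le4eB_xB_w^L$,*
$$\mathbb E\,\frac{|\{v:D_v>2r,\ \mathcal M_v\le0\}|}N\le\mathbb E\,\frac1m\sum_{v\in S}q^{|B(v,r)|}\mathbf 1(\mathcal M_v\le\gamma)+4\sqrt{\frac{\mathcal K_\gamma}m}+\frac2N,$$
*where $\mathcal K_\gamma=16e^2\gamma^{-2}B_x^2B_w^{2L-2}L^2h\ln(2LhN)\,\mathbb E\sum_l\|\mathbf W_l\|_F^2$.*

## 3 CONCLUSION

Any structure imbalance that disappears under the placebo forces a large PAC-Bayes complexity, and Theorems 1–3 say how large. The imbalance that remains need not involve training at all (Appendix C).

**Limitations.** Our bounds are in expectation over independently sampled labels, whereas Sun et al. (2024) sample a fixed number per class. We do not know whether the logarithm in Theorem 1(b) is needed. Optimality at zero tolerance is proved only for $d_{\max}\ge3/p$, and the extremal learners are purpose-built. On small benchmarks $\mathcal K$ may far exceed $m$. Our results then say nothing, and the real and placebo curves may differ.

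## REFERENCES

- P. Aronow and C. Samii. Estimating average causal effects under general interference, with application to a social network experiment. *Ann. Appl. Stat.*, 2017.
- K. Borusyak and P. Hull. Nonrandom exposure to exogenous shocks. *Econometrica*, 2023.
- Y. Bu, S. Zou and V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE JSAIT*, 2020.
- F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.
- B. Collins, S. Kumari and V. Pestov. Universal consistency of the k-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894, 2020.
- D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-k families of functions. *Random Struct. Algorithms*, 2015.
- H. Han et al. Towards label position bias in graph neural networks. arXiv:2305.15822, 2023.
- R. Liao, R. Urtasun and R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. *ICLR*, 2021.
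- M. Lipsitch, E. Tchetgen Tchetgen and T. Cohen. Negative controls: a tool for detecting confounding and bias in observational studies. *Epidemiology*, 2010.
- J. Ma, J. Deng and Q. Mei. Subgroup generalization and fairness of graph neural networks. *NeurIPS*, 2021.
- A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.
- B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.
- M. Park et al. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257, 2026.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.
- J. Sun, K. Li, R. Chen, J. Li, C. Wu, Y. Ding and J. Yan. InterpGNN: Understand and improve generalization ability of transductive GNNs through the lens of interplay between train and test nodes. *ICLR*, 2024.
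- H. Tang and Y. Liu. Information-theoretic generalization bounds for transductive learning and its applications. arXiv:2311.04561, 2023.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## A RELATED WORKS

**Structure imbalance in GNNs.** Ma et al. (2021) bound the risk of a subgroup through its aggregated-feature distance to the training set. Han et al. (2023) measure a similar bias with a PageRank score, and Sun et al. (2024) relate it to interplay. Park et al. (2026) bound the overall train–test gap by transport distances between embeddings. To our knowledge, the comparison with an unused node set has not been analyzed in this literature.

**Placebo exposures.** Negative controls are standard in epidemiology (Lipsitch et al., 2010). Aronow & Samii (2017) and Borusyak & Hull (2023) observe that exposure to a randomized treatment depends on network position. They correct for this with exposure probabilities and counterfactual assignments, respectively. Our placebo and the weights in Corollary 1 borrow these ideas. What we add is the worst-case size of the corrected effect under an information constraint.

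**PAC-Bayes and mutual information.** Information bounds on generalization go back to Russo & Zou (2016) and Xu & Raginsky (2017). Bu et al. (2020) split the information over samples, and Tang & Liu (2023) treat transduction. For overlapping sets of samples, the standard tool is Shearer's inequality (Chung et al., 1986; Gavinsky et al., 2015). Applied directly, it gives $\Delta_{r,0}=O\big(\sqrt{\max_u|B(u,r)|\,\mathcal K/N}\big)$, which is vacuous once a single ball covers most of the graph.

**Nearest neighbors and missing mass.** Stone (1977) bounds how many points can share a near neighbor in Euclidean space, and Collins et al. (2020) study the analogue under finite Nagata dimension. Lemmas 3 and 5 play that role here. Maurer (2022) shows that a hub can destroy the concentration of the mass far from a sample, and recovers concentration under a local packing condition. Our hub constructions are in the spirit of his example. Our upper bounds need no dimension or packing condition.

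## B PROOFS IN SECTION 2

We begin with two standard information inequalities and a counting lemma. Information is measured in nats, and $I(A)=I(f;S\cap A)$ for $A\subseteq V$. We assume $0<\mathcal K<\infty$, since the upper bounds are immediate otherwise.

**Lemma 1 (Shearer's inequality for information).** *Let $A_v\subseteq V$ and $\alpha_v\ge0$ satisfy $\sum_{v:u\in A_v}\alpha_v\le Z$ for every $u$. Then $\sum_v\alpha_vI(A_v)\le Z\mathcal K$.*

*Proof.* Order $V$, let $\chi_u=\mathbf 1(u\in S)$, and put $i_u=I(f,\chi_{<u};\chi_u)$. By independence and the chain rule,
$$I(A)=\sum_{u\in A}I\big(f,(\chi_w)_{w\in A,\,w<u};\chi_u\big)\le\sum_{u\in A}i_u.$$
Also $\sum_ui_u=I(f;S)=\mathcal K-\mathcal D_{KL}(\mathbb EQ_S\|P)\le\mathcal K$. □

**Lemma 2 (Hellinger change of measure).** *Let $\psi$ take values in $[0,1]$, and let $Y'$ be a copy of $Y$ independent of $X$. Then*
$$\Big|\sqrt{\mathbb E\psi(X,Y)}-\sqrt{\mathbb E\psi(X,Y')}\Big|\le\sqrt{I(X;Y)}.$$

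*Proof.* Let $\mu,\nu$ be densities of the two laws. By the triangle inequality, the left side is at most $\|\sqrt\mu-\sqrt\nu\|_2$. The square of this norm is $2-2\int\sqrt{\mu\nu}\le-2\ln\int\sqrt{\mu\nu}\le\mathcal D_{KL}(\mu\|\nu)$. □

For real $k\ge0$, define
$$R_{r,s}(u,k)=\{v\in B(u,r):|B(v,d(u,v)+s)|\le k\}.$$
This set contains every $v\in B(u,r)$ with $|B(v,r+s)|\le k$.

**Lemma 3 (Counting at a fixed radius).** *We have $|R_{r,s}(u,k)|\le k^J$ for $s\ge1$, and $|R_{r,0}(u,k)|\le(d_{\max}+1)k^J$.*

*Proof.* Let $v\in R_{2r+s,s}(u,k)$. On a shortest path from $u$ to $v$, take the node $w$ at distance $a=\min\{r,d(u,v)\}$ from $u$. Then
$$v\in B(w,a+s)\subseteq B(v,d(u,v)+s).$$
Hence $w\in R_{r,s}(u,k)$, and each such $w$ accounts for at most $k$ nodes $v$. This gives $|R_{2r+s,s}|\le k|R_{r,s}|$.

For $s\ge1$, start from $|R_{0,s}|\le1$. After $J$ steps the radius is $s(2^J-1)\ge r$. For $s=0$, start from $|R_{1,0}|\le d_{\max}+1$. After $J$ steps the radius is $2^J\ge r$. □

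### B.1 PROOF OF THEOREM 1

The following lemma is the geometric step behind (b). Let $1\le s<r$, so that $J\ge2$, and fix $k\ge1/p$. Call $v$ *light* if $|B(v,r+s)|\le k$. For a light node $v$, define
$$\Sigma_v=\{w:d(v,w)=r+s,\ |B(w,2s)|\le k\},\qquad g_v=|\Sigma_v|,\qquad A_v=B(v,r)\cup\Sigma_v.$$

**Lemma 4 (Shell lemma).**

*(i) If $v$ is light and $u\in B(v,r)$, then at most $g_vk^{J-1}$ light nodes of $B(u,r)$ lie outside $B(v,r+s)$.*

*(ii) Every node lies in at most $k^J$ of the sets $A_v$.*

*Proof.* By Lemma 3 with radius $r-s$ and tolerance $2s$,
$$\text{every node has at most }k^{J-1}\text{ light nodes within distance }r-s.\tag{1}$$

(i) Let $v'\in B(u,r)$ be light, with $d(v,v')>r+s$. A shortest path from $u$ to $v'$ contains a node $w$ with $d(v,w)=r+s$. Then $d(u,w)\ge s$, so $d(w,v')\le r-s$. It follows that $B(w,2s)\subseteq B(v',r+s)$, and hence $w\in\Sigma_v$. Now apply (1) to each $w\in\Sigma_v$.

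(ii) Suppose that $|B(u,2s)|\le k$. Every light node within distance $r+s$ of $u$ is within distance $r-s$ of some node of $B(u,2s)$, so (1) gives the claim. Otherwise $u$ lies in no $\Sigma_v$, and Lemma 3 gives the claim. □

**A bound for each node.** Now let $r\ge1$ and $s\ge0$ be arbitrary. For a node $v$, put $b_v=|B(v,r+s)|$ and $I_v=I(B(v,r))$, and let
$$t=\mathbb E[\ell_v\mathbf 1(D_v>r)],\qquad t_+=\mathbb E[\ell_v\mathbf 1(D_v>r+s)].$$
Define $t'$ and $t'_+$ in the same way from $D_v'$. With $\delta_v=\max\{t_+-t',\ t'_+-t\}$, we have $\Delta_{r,s}\le\frac1N\sum_v\delta_v$. Lemma 2 gives
$$|\sqrt t-\sqrt{t'}|\le\sqrt{I_v}.\tag{2}$$
We also have $t_+\le\min\{t,q^{b_v}\}$ and $t'_+\le\min\{t',q^{b_v}\}$. Since $x-z\le2\sqrt x(\sqrt x-\sqrt z)$, it follows that $\delta_v\le2\sqrt{q^{b_v}I_v}$.

Let $\xi$ be an exponential variable with $\Pr(\xi\ge x)=q^x$, so that $\mathbb E\xi^j\le j!/p^j$. For any $C\subseteq V$, Cauchy–Schwarz and Lemma 1 with $\alpha_v=q^{b_v}\mathbf 1(v\in C)$ give
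$$\frac1N\sum_{v\in C}\delta_v\le2\sqrt{\frac{Z_C\mathcal K}N},\qquad Z_C=\max_u\mathbb E\big|\{v\in C\cap B(u,r):b_v\le\xi\}\big|.\tag{3}$$

**Proof of (a) and (c).** Take $C=V$. If $s\ge r$, every $v\in B(u,r)$ satisfies $B(u,r)\subseteq B(v,r+s)$. The set in (3) therefore has at most $\xi$ elements, so $Z_V\le1/p$. If $s=0$, Lemma 3 gives $Z_V\le(d_{\max}+1)J!/p^J$.

**Proof of (b).** We split the nodes into three classes.

① *Nodes that are not light.* Here $\delta_v\le q^{b_v}\le e^{-pk}$.

② *Light nodes with $g_v=0$.* Let $C$ be this class. By Lemma 4(i), every $v\in C\cap B(u,r)$ satisfies $C\cap B(u,r)\subseteq B(v,r+s)$. As in (a), we get $Z_C\le1/p$. So this class contributes at most $2\sqrt{\mathcal K/m}$.

③ *Light nodes with $g_v\ge1$.* Put $\eta=1-q^{g_v}$. Since $g_v\le k$ and $q^k\le1/e$, concavity gives $\eta\ge g_v/(2k)$. By (2) and Cauchy–Schwarz, for every $a\in(0,1)$,
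$$(1-a)t'\le t+I_v/a,\qquad(1-a)t\le t'+I_v/a.\tag{4}$$
The placebo is independent of $f$, so
$$t'_+\le(1-\eta)t'\le t+I_v/\eta.$$

For the other direction, apply Lemma 2 with
$$X=(f,S\cap B(v,r)),\qquad Y=S\cap\Sigma_v,\qquad\psi=\ell_v\mathbf 1(D_v>r)\mathbf 1(Y\ne\emptyset).$$
We have $\mathbb E\psi(X,Y')=\eta t$ and $\mathbb E\psi(X,Y)\le t-t_+$. Since $\Sigma_v$ and $B(v,r)$ are disjoint,
$$I(X;Y)=I(f;Y\mid S\cap B(v,r))\le I(A_v).$$
Therefore $\eta t\le2(t-t_+)+2I(A_v)$. Using (4) with $a=\eta/2$, we obtain
$$t_+\le(1-\eta/2)t+I(A_v)\le t'+2I_v/\eta+I(A_v).$$
Together, the two directions give
$$\delta_v\le4kI_v/g_v+I(A_v).\tag{5}$$

To sum (5), fix $u$. Among the nodes of this class in $B(u,r)$, if there are any, let $v$ have the smallest $g_v$. By Lemma 4(i), the ball $B(u,r)$ contains at most $k+g_vk^{J-1}\le2g_vk^{J-1}$ light nodes. So the weights $1/g_{v'}$ of the nodes $v'$ of this class in $B(u,r)$ sum to at most $2k^{J-1}$.

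By Lemma 1, the first terms of (5) sum to at most $8k^J\mathcal K$. By Lemmas 1 and 4(ii), the second terms sum to at most $k^J\mathcal K$.

Adding the three classes gives
$$\Delta_{r,s}\le e^{-pk}+2\sqrt{\mathcal K/m}+9k^J\mathcal K/N.\tag{6}$$
The choice $k=p^{-1}\ln(e+1/\kappa)$ proves (b).

**Proof of (d).** The case $r=1$ is covered by (a). For $r\ge2$, let $x=\mathcal K/N\le1/e$ and $k=p^{-1}\ln(1/x)$. Class ③ is empty unless $r+2\le k$, and in that case $J\le\lceil\log_2k\rceil$. Hence for every $r$,
$$\Delta_{r,1}\le2\sqrt{\mathcal K/m}+x\big(1+9k^{\lceil\log_2k\rceil}\big).$$
For fixed $p$, the last term is $x\exp\big(O((\ln\ln(1/x))^2)\big)=o(\sqrt x)$. □

### B.2 PROOF OF THEOREM 2

**Learners.** Take a connected graph on $M$ nodes with a set $O$ of $\lceil1/p\rceil$ *hubs*. The full graph consists of $n_c$ copies of it, padded with isolated nodes. All labels are $+1$, and the features are one-hot codes of the connected component.

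The one-layer GCN $\operatorname{sign}(\tilde{\mathbf A}\mathbf Xw)$ predicts $w_i\in\{\pm1\}$ on all of component $i$. We fix $w_i=1$ on the isolated nodes. A classifier is then described by one bit $z$ per copy, which is the 0–1 loss on that copy.

In each copy, let $E$ be the event $S\cap O=\emptyset$. Since $q^{1/p}\in[1/4,1/e]$, its probability $\theta$ lies in $[1/8,1/e]$. For $\tau\in(0,1]$ we use two learners, each acting independently on the copies.

- *Learner I* has $\Pr(z=1\mid S)=(1-\tau)/2+\tau\mathbf 1_E$ and the uniform prior. Bounding KL by the $\chi^2$-divergence gives $\mathcal K\le n_c\tau^2$.
- *Learner II* has $\Pr(z=1\mid S)=\tau\mathbf 1_E$ and the Bernoulli$(\tau\theta)$ prior. Convexity of KL gives $\mathcal K\le n_c\tau\ln2$.

For Learner I and any node $v$ of a copy,
$$t-t'=\tau\big(q^{|O\cup B(v,r)|}-q^{|O|+|B(v,r)|}\big)\ge0.\tag{7}$$
In this subsection we take $N\ge M$ and $n_c=\lfloor N/M\rfloor$, so the copies cover at least half of the nodes. Constants $c$ depend only on $r$.

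**The term $\sqrt{K/m}$.** Let the component be a clique on $O$. The events $D_v>r$ and $D_v>r+s$ both equal $E$. Learner I therefore has $t_+-t'=\tau\theta(1-\theta)\ge7\tau/64$. Since $n_c\le m$, we may take $\tau=\min\{1,\sqrt{K/m}\}$. This settles the case $s\ge r$, where $J=1$.

**Layered components.** Given positive integers $\beta_1,\dots,\beta_r$, join each of $\beta_1$ nodes at level 1 to all the hubs. For $2\le a\le r$, give each node at level $a-1$ exactly $\beta_a$ children. There are no other edges. Call the nodes at level $r$ *leaves*.

A leaf is at distance $r$ from every hub. Its distance to a node at level $a$ is $r+a-2j$, where $j$ is the level of their last common ancestor, and $j=0$ if they have none. Put $\phi(a)=\lceil(a-s)/2\rceil$. The ball of radius $r+s$ around a leaf then consists of $O$ and
$$\rho=\sum_{a=1}^r\ \prod_{\max\{\phi(a),0\}<j\le a}\beta_j\tag{8}$$
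other nodes.

Set $\beta_a=\beta:=\lfloor1/(4rp)\rfloor$ at the $J$ levels $r,\phi(r),\dots,\phi^{J-1}(r)$. Since $\phi(a)\le j$ exactly when $a\le2j+s$, these levels are distinct and positive, and they are at least 2 when $s=0$. If $s=0$, set $\beta_1=d_{\max}$. Set all other $\beta_a$ to 1.

Because $\phi$ is nondecreasing, each product in (8) contains at most one factor $\beta$. When $s=0$, no product contains $\beta_1$. Hence $\rho\le r\beta\le1/(4p)$, and $q^\rho\ge3/4$.

**The term $K/(Np^J)$ for $1\le s<r$.** Use Learner II. Every leaf has
$$t_+-t'\ge\tau\theta q^\rho-\tau\theta^2\ge5\tau/64,$$
and every other node has $t_+-t'\ge-\tau$. There are $\beta^J$ leaves and at most $|O|+r\beta^{J-1}$ other nodes. As $J\ge2$, the fraction of other nodes tends to zero with $p$. So $\Delta_{r,s}\ge c\tau$ for $p\le p_0$.

Take $\tau=\min\{1,KM/N\}$ and use $M\ge\beta^J\ge cp^{-J}$. The better of this construction and the clique gives the stated sum.

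**The case $s=0$.** Hubs have degree $d_{\max}$, and other nodes have degree at most $|O|+\beta\le3/p$. Once $\beta\ge r$, neither the hubs nor the inner tree nodes outnumber the leaves. For Learner I, each leaf has
$$t-t'=\tau q^\rho\theta(1-\theta)\ge\tfrac7{64}\tau q^\rho.\tag{9}$$
Together with (7), this gives $\Delta_{r,0}\ge c\tau$. Take $\tau=\min\{1,\sqrt{KM/N}\}$ and use $M\ge d_{\max}\beta^J$. □

### B.3 PROOF OF THEOREM 3

To locate the threshold within a constant factor, we need a finer count than Lemma 3. Let $R(u,k)=\bigcup_rR_{r,0}(u,k)$.

**Lemma 5 (Counting over all radii).** *If $y>0$ and $1\le k\le y2^{y-7}$, then $|R(u,k)|\le20\,d_{\max}2^{y^2/2-y}$.*

*Proof.* Let $R^r$ be the set of nodes of $R(u,k)$ at distance exactly $r\ge1$ from $u$, and put $i=\lfloor\log_2r\rfloor$. We claim that
$$|R^r|\le d_{\max}k^2(k/i)^i2^{-i(i-1)/2},\tag{10}$$
where $(k/i)^i=1$ for $i=0$. This is clear for $r=1$, so assume that $r\ge2$ and $R^r\neq\emptyset$.

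Fix a breadth-first tree rooted at $u$, and choose $v$ uniformly from $R^r$. Let $v_a$ be its ancestor at depth $a$, and let $H_a$ be the entropy of $v_a$. Then $H_a$ is nondecreasing in $a$, with $H_1\le\ln d_{\max}$ and $H_r=\ln|R^r|$.

For $2\le a\le r$, let $c_a$ be the expected number of descendants of $v_{\lceil a/2\rceil}$ at depth $a$. Each of these descendants is within distance $r+a-2\lceil a/2\rceil\le r$ of $v$, and $|B(v,r)|\le k$. Using Jensen's inequality for the second bound, we get
$$\sum_ac_a\le k,\qquad H_a-H_{\lceil a/2\rceil}\le\ln c_a.\tag{11}$$

Let $\bar H_j$ be the average of $H_a$ over the integers in $(2^{j-1},2^j]$, and let $k_j$ be the sum of $c_a$ over this block. The map $a\mapsto\lceil a/2\rceil$ sends the uniform law on block $j$ to the uniform law on block $j-1$. Hence $\bar H_j-\bar H_{j-1}\le\ln(k_j/2^{j-1})$ for $1\le j\le i$. Summing over $j$ and applying the AM–GM inequality gives
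$$e^{\bar H_i}\le d_{\max}(k/i)^i2^{-i(i-1)/2}.$$
Since $\lceil r/4\rceil\le2^{i-1}$, at most two further uses of (11) give $H_r\le\bar H_i+2\ln k$. This proves (10).

There are $2^i$ radii for each $i$. Also $(y/i)^i\le e^{y/e}\le2^y$, and $y^2\le2^{y+1}$ gives $k^2\le2^{3y-13}$. Therefore
$$|R(u,k)|\le1+d_{\max}2^{4y-13}\sum_{i\ge0}2^{i(y-11/2)-i^2/2}.$$
Complete the square, and use $\sum_i2^{-(i-x)^2/2}\le1+\sqrt{2\pi/\ln2}<4.1$ for every real $x$. The right side is then at most $1+18\,d_{\max}2^{y^2/2-3y/2}$. The lemma follows because $2^{y^2/2-y}\ge1/2$. □

**Proof of (a).** Let $k=y2^{y-7}=1/(128p^*)$. If $k<1$, the claim follows from $\Gamma\le1$. Otherwise, let $A_v$ now denote the largest ball around $v$ with at most $k$ nodes. Then $u\in A_v$ exactly when $v\in R(u,k)$.

If $A_v$ is a whole connected component, put $\tilde D_v=D_v$. If not, then $A_v=B(v,a)$ with $|B(v,a+1)|>k$, and we put $\tilde D_v=\min\{D_v,a+1\}$. In both cases $\tilde D_v$ is a function of $S\cap A_v$, and $\Pr(\tilde D_v\ne D_v)\le e^{-pk}$.

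Making this replacement for both $S$ and $S'$ changes $\Gamma$ by at most $4e^{-pk}$. After the replacement, Pinsker's inequality bounds the contribution of $v$ by $\sqrt{2I(A_v)}/N$. By Lemmas 1 and 5,
$$\frac1N\sum_v\sqrt{2I(A_v)}\le\sqrt{\frac{40\,d_{\max}2^{y^2/2-y}K}N}=\sqrt{40}\cdot2^{-y/2}.$$

**Proof of (b).** Here $y\ge4$. Let $i=\lceil y\rceil$. Use a layered component with $s=0$ and $r=2^i$, and with
$$\beta_1=d_{\max},\qquad\beta_r=2^i,\qquad\beta_{2^j}\in\{1,2,4,\dots,2^{i-j}\}\quad(1\le j<i).$$
All other $\beta_a$ equal 1.

The number of leaves can be made equal to $d_{\max}2^b$ for any integer $b\in[i,i(i+1)/2]$. Choose $b$ with $n/6<2^b\le n/3$. This $b$ lies in the required range, because $n=2^{y^2/2}$ and $y\ge4$.

For $2^j\le a<2^{j+1}$ with $j\ge1$, the product in (8) is at most $\beta_{2^j}$. Hence
$$\rho\le1+i2^i\le3y2^y\le1/p,$$
and so $q^\rho\ge1/4$. Every node other than a hub has degree at most $|O|+2^i\le2/p\le d_{\max}$.

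Since $\beta_r=r$, neither the inner tree nodes nor the hubs outnumber the leaves. So $K$ copies fit within $N$ nodes, and they contain more than $N/6$ leaves. Learner I with $\tau=1$ has $\mathcal K\le K$. By (7) and (9),
$$\Gamma\ge T_r-T'_r\ge\frac16\cdot\frac14\cdot\frac7{64}>\frac1{220}.\qquad\square$$

### B.4 PROOF OF COROLLARY 1

For any learner, Lemma 2 gives
$$p\,\mathbb E\ell_v-\mathbb E[\ell_v\mathbf 1(v\in S)]\le2\sqrt{pI(\{v\})}.$$
Multiply by $q^{|B(v,r)|}/m$ and sum over $v$. By Lemma 1, the right sides sum to at most $2\sqrt{\mathcal K/m}$. Combining this with Theorem 1(a) gives
$$T_{2r}\le\mathbb E\,\frac1m\sum_{v\in S}q^{|B(v,r)|}\ell_v+4\sqrt{\mathcal K/m}.\tag{12}$$

We now use the perturbation argument of Neyshabur et al. (2018) and Liao et al. (2021). Set
$$\epsilon=\frac{\gamma}{4eB_xLB_w^{L-1}}\le\frac{B_w}L,\qquad\sigma^2=\frac{\epsilon^2}{2h\ln(2LhN)}.$$
Let $P=\mathcal N(0,\sigma^2I)$, and obtain the posterior by adding $\mathcal N(0,\sigma^2I)$ noise to the learned weights. Then $\mathcal K\le\mathcal K_\gamma$.

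Each noise matrix $\mathbf U$ satisfies $\Pr(\|\mathbf U\|_2\ge\epsilon)\le2he^{-\epsilon^2/(2h\sigma^2)}$ (Tropp, 2012). So all $L$ noise matrices have norm below $\epsilon$, except on an event that has probability at most $1/N$ and is independent of $S$.

Outside this event, induction on the layers shows that each output row moves by at most
$$B_x\big((B_w+\epsilon)^L-B_w^L\big)\le eB_xLB_w^{L-1}\epsilon=\gamma/4.$$
Each margin therefore moves by at most $\gamma/2$. Apply (12) with $\ell_v$ the indicator that the perturbed margin is at most $\gamma/2$. The exceptional event costs at most $1/N$ on each side. □

## C THE STRUCTURE IMBALANCE PHENOMENON WITHOUT TRAINING

**Construction.** Take two disjoint Erdős–Rényi graphs $G(n,\lambda/n)$ with fixed $\lambda>0$, labeled $+1$ and $-1$. Each node's feature is its label plus independent standard Gaussian noise. The classifier is the fixed one-layer GCN that outputs the sign of the mean feature over the closed neighborhood. It ignores $S$, so $\mathcal K=0$ and $\Gamma=0$.

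**Proposition 1 (Imbalance at zero complexity).** *As $n\to\infty$, the error probability of a node given $D_v=r$ converges to a limit that is strictly increasing in $r\ge1$.*

*Proof.* Given the graph and $S$, the error probability is $\Phi(-\sqrt{1+\deg v})$, where $\Phi$ is the standard normal distribution function. This is strictly decreasing in the degree. The neighborhood of $v$ converges to a Poisson$(\lambda)$ Galton–Watson tree with independently marked training nodes.

Say that a child of the root has type $j\in\{0,1,\dots,\infty\}$ if the nearest training node in its own subtree is at distance $j$ from it. The numbers $N_j$ of children of each type are independent Poisson variables, with positive means for finite $j$.

Let $N_j^+$ denote $N_j$ conditioned to be positive, and let $Z=\sum_{j>r}N_j$. Given $D_v=r$, the degree is distributed as $N_{r-1}^++N_r+Z$. Given $D_v=r+1$, it is distributed as $N_r^++Z$.

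The likelihood ratio of $N_r^+$ to $1+N_r$ at the value $j$ is proportional to $1/j$. Hence $N_r^+$ is stochastically at most $1+N_r$. Finally, $N_{r-1}^+\ge1$, with strict inequality with positive probability. □

**Insights.** These results suggest two practices for graph learning.

- **Report the placebo curve.** By Proposition 1, accuracy can fall at every hop for a model that never sees a label. In that example degree bias produces the distance bias. The control costs one breadth-first search per split and needs no retraining.
- **Read a placebo gap as a lower bound on complexity.** If $\Delta_{r,r}\ge\varepsilon>0$, then $\mathcal K\ge m\varepsilon^2/4$ for every prior. The proof of Theorem 1(a) uses only the triangle inequality. This conclusion therefore holds for any distance fixed before sampling, including the aggregated-feature distance of Ma et al. (2021).
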